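# The Price of Integrating Multi-resolution Local Clustering with Adaptive Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing over neighborhoods that avoid the edges copes with heavy noise, while local clustering of intensities preserves fine structure. An ideal integrated method would use the better of the two at each pixel, with the best shape and size of neighborhood. We determine how closely an estimator can follow this ideal over all images with $N$ pixels, without any assumption on the edges. If the two techniques are confined to separate zones, the loss is only a power of $\log N$. If they may be mixed freely, the loss is $N^{1/4}$ up to logarithms, and no estimator does better. More generally, suppose that the data have noise level $\sigma$ and the ideal method faces noise level $\tau\in[\sigma,\sigma\sqrt{\log N}]$. With $u=\sigma^2\log N/\tau^2$, the optimal loss lies between $ce^{u/4}$ and $Cu^3e^{u/4}$. In particular, one estimator matches the ideal method at noise level $\sigma\sqrt{\log N}$ up to a constant, for every image. These bounds concern general symmetric neighborhoods. For ellipses the upper bound persists and the loss is still polynomial.

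## 1 Introduction

Medical scans, satellite pictures and images of industrial surfaces are usually denoised before they are compared or monitored. One such image may contain faint long edges together with bright corners, thin lines and texture. These features call for different treatments.

Shape-adaptive smoothers average over a neighborhood fitted to the local geometry (Takeda et al., 2007; Foi et al., 2007). They remove heavy noise, but have little room near complicated edges. Local clustering (Mukherjee and Qiu, 2015) groups the pixels of a window by intensity. It works for edges of any shape, provided that the contrast is high. Basak and Mukherjee (2024) combine the two under the jump regression model of Qiu (2005). They cluster near the detected edges, smooth over edge-avoiding ellipses elsewhere, and give a pointwise consistency result away from singular points. Their aim of keeping the strengths of both techniques raises a basic question: can any estimator do as well as the better technique at every pixel?

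Comparisons with an ideal procedure go back to Donoho and Johnstone (1994) and, for variable bandwidths, to Lepski et al. (1997). For anisotropic windows, Polzehl and Spokoiny (2003) and Maleki et al. (2013) obtain nearly optimal rates for piecewise constant images with smooth edges. Goldenshluger and Lepski (2008) select pointwise among rotated kernels, but their bound maximizes the bias over further smoothing by every competing kernel. Partition estimators (Donoho, 1999; Demaret et al., 2013) are compared with the best partition, rather than with neighborhoods chosen pixel by pixel. The closest work on clustering is by Arias-Castro et al. (2012). They show that Yaroslavsky's filter matches a membership oracle on cartoon images whose jump exceeds a multiple of $\sigma\sqrt{\log N}$. These results treat one technique at a time.

The objective of this paper is to answer the question for arbitrary images and all contrasts, in total squared error. Each technique alone can be followed up to logarithms. Their free integration cannot, because the ideal choice between them carries information about the image. We find the exact exponent of the resulting loss and construct an estimator that attains it. The main step converts an arbitrary system of overlapping neighborhoods and clustering windows into a stack of small triangulations, one for each observed gray level.

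Section 2 defines the ideal method and the estimator. Section 3 states the results. Section 4 proves the lower bounds on two families of test images, and Section 5 concludes. The upper bounds are proved in the Appendix.

## 2 Proposed Methodology

Let $X=\{1,\dots,n\}^2$ be the pixels, with $n\ge2$, $N=n^2$ and $\Omega=[1,n]^2$. We observe
$$z(x)=f(x)+\varepsilon(x),\qquad x\in X,$$
where the errors are independent $N(0,\sigma^2)$ and $\sigma$ is known. The intensity function $f:\mathbb R^2\to\mathbb R$ is arbitrary. Write $\|g\|^2=\sum_{x\in X}g(x)^2$. The letters $c,C$ denote positive absolute constants.

### 2.1 The ideal integrated method

We describe the ideal method at a noise level $\tau$.

A *neighborhood* of a pixel $x$ is a set $E\subset\Omega$ that is a union of segments with midpoint $x$. Examples are the ellipses centered at $x$, among which we count segments and $\{x\}$. Let $|E|$ be the number of pixels in $E$. Averaging over $E$ is charged the usual bound on squared bias plus variance,
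$$b(x,E)^2+\frac{\tau^2}{|E|},\qquad b(x,E)=\sup_{p\in E}|f(p)-f(x)|. \tag{1}$$

A *window* is an open dyadic square $(\frac12,\frac12)+2^j\big(i+(0,1)^2\big)$, with $j\ge0$ and $i\in\mathbb Z^2$. Two windows are nested or disjoint. A *cluster* is a pair $(W,I)$ of a window and a compact interval of intensities, of length $|I|$. It *contains* the pixels $x\in W$ with $f(x)\in I$. Its *gap* is
$$\Delta=\operatorname{dist}\big(I,\ f(W)\setminus I\big)\in[0,\infty].$$
Thresholds at distance $\Delta/2$ from $I$ misclassify such a pixel with probability at most $e^{-\Delta^2/8\tau^2}$. A pixel that uses the cluster is therefore charged
$$|I|^2+\tau^2e^{-\Delta^2/8\tau^2}. \tag{2}$$
In addition, each cluster is charged $\tau^2$ once. This is the variance of a cluster mean, summed over the pixels of the cluster.

A *plan* consists of a finite family $\mathcal C$ of clusters and, for each pixel $x$, either a neighborhood $E_x$ or a cluster of $\mathcal C$ containing $x$. We call $x$ *smoothed* or *clustered* accordingly. The *cost* of the plan is $\tau^2|\mathcal C|$ plus the sum of the charges (1) and (2). The *ideal risk* $R(f;\tau)$ is the infimum of the cost over all plans. Every plan costs at least $\tau^2$, since a corner pixel has no neighborhood other than itself.

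We also use two restricted versions, both at least $R$.

- $R_{\rm ell}$ allows only ellipses as neighborhoods.
- $R_{\rm sep}$ allows only *separated* plans. In these, any two windows of $\mathcal C$ are equal or disjoint, and no $E_x$ meets any of them.

Separated plans include smoothing alone and clustering alone on any partition into windows. They are the multi-resolution analogue of the rule of Basak and Mukherjee (2024), whose ellipses are designed to stay out of the clustered band.

### 2.2 Clustering of the pixels

Fix $\tau\in[\sigma,\sigma\sqrt{\log N}]$, and put
$$u=\frac{\sigma^2\log N}{\tau^2}\in[1,\log N],\qquad \delta=\frac{\tau}{\sqrt u}.$$
We split the data by a standard device (see Nemirovski, 2000). Draw independent $N(0,\sigma^2)$ variables $\xi(x)$, and set
$$z'=z+\xi/\sqrt u,\qquad z''=z-\sqrt u\,\xi .$$
These are independent observations of $f$, with variances $v^2=\sigma^2(1+1/u)$ and $\sigma^2(1+u)$. The first sorts the pixels into *layers*
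$$X_\ell=\{x\in X:\ \ell\le z'(x)<\ell+\delta\},\qquad \ell\in\delta\mathbb Z.$$
Treating gray levels separately is an idea from channel smoothing (Felsberg et al., 2006).

### 2.3 Adaptive smoothing

A *cell* of a layer is a nonempty intersection of that layer with three open half-planes. In each nonempty layer, choose the partition $\pi$ into cells that minimizes
$$\sum_{A\in\pi}\sum_{x\in A}\big(z''(x)-\bar z''_A\big)^2+P|\pi|,\qquad P=128\,\sigma^2(1+u)\log N, \tag{3}$$
where $\bar z''_A$ is the mean over $A$. The estimate is $\hat f(x)=\bar z''_A$ for $x\in A$.

### 2.4 Selection of procedure parameters

The only parameter is $\tau$, the noise level of the ideal method with which we wish to compete. There is no edge detector or bandwidth. The randomization can be removed by averaging $\hat f$ over $\xi$, which does not increase the risk.

### 2.5 Computational efficiency

Criterion (3) ranges over many partitions, but it has a polynomial-time variant. A *trapezoid* is a nonempty intersection of the layer with a vertical strip and two half-planes. Minimize (3) over the partitions obtained by repeatedly splitting a trapezoid into two trapezoids.

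Half-planes cut out at most $N^2$ subsets of $X$. Hence a layer has at most $N^6$ cells and at most $N^5$ trapezoids, and dynamic programming over trapezoids takes polynomial time. By Lemma 5, Theorems 1 and 3 hold for this variant with one more factor $\log N$.

## 3 Statistical Properties

Throughout, $\sigma\le\tau\le\sigma\sqrt{\log N}$, and expectations refer to data with noise level $\sigma$.

**Theorem 1.** For every image $f$,
$$\mathbb E\|\hat f-f\|^2\le C\,u^3e^{u/4}\,R(f;\tau).$$

Define the *price of integration* by
$$A(\tau)=\inf_{\tilde f}\ \sup_f\ \frac{\mathbb E\|\tilde f-f\|^2}{R(f;\tau)},$$
where the infimum is over all estimators. Define $A_{\rm ell}(\tau)\le A(\tau)$ in the same way from $R_{\rm ell}$.

**Theorem 2.** For all $n$ larger than an absolute constant,
$$A(\tau)\ge c\,e^{u/4},\qquad A_{\rm ell}(\tau)\ge c\,e^{u/8},\qquad A_{\rm ell}(\sigma)\ge \frac{c\,N^{(3-\sqrt5)/4}}{\log^2N}.$$

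At equal noise levels, the two theorems give
$$cN^{1/4}\le A(\sigma)\le CN^{1/4}\log^3N .$$
For $\tau=\sigma\sqrt{\log N}$, Theorem 1 gives
$$\mathbb E\|\hat f-f\|^2\le C\,R\big(f;\sigma\sqrt{\log N}\big)\quad\text{for every } f. \tag{4}$$
By Theorem 2, no inflation of the noise by a factor $o(\sqrt{\log N})$ would suffice in (4), even for ellipses.

The polynomial price is caused entirely by mixing the two techniques.

**Theorem 3.** The estimator with $\tau=\sigma$ also satisfies, for every image $f$,
$$\mathbb E\|\hat f-f\|^2\le C\log^4N\cdot R_{\rm sep}(f;\sigma).$$

**Remark.** No pixels are excluded from these bounds. Junctions, cusps, thin lines and edges of infinite length are all allowed, and a window may hold any number of clusters. The exponents do not depend on the prefactor in (2). Replacing $\tau^2$ there by $\tau^2+\Delta^2$ preserves the upper bounds and changes the lower bounds by a factor $O(u)$.

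## 4 Studies on Test Images

We prove Theorem 2 by comparing the Bayes risk with the ideal risk on random images. The Bayes calculation is the familiar one for rare signals (see Genovese et al., 2012). By scaling, let $\sigma=1$.

Fix $\mathcal B\subset X$ and numbers $0\le d\le\Delta/2$. Make each pixel of $\mathcal B$ a *spot*, independently, with probability
$$\eta=\tfrac12e^{d\Delta-\Delta^2/2}\le\tfrac12 .$$
Let $f=\Delta$ at the spots and $f=0$ at all other points of the plane. Put $m=\eta|\mathcal B|$.

If $z(x)\le\Delta-d$, the posterior probability of a spot at $x$ is at most $1/2$, so the posterior mean is at most $\Delta/2$. The average risk of every estimator is therefore at least
$$\frac{m\Delta^2}{4}\,\Phi(-d)\ \ge\ \frac{c\,m\Delta^2e^{-d^2/2}}{1+d}. \tag{5}$$
For each of two choices of $\mathcal B$, we give a plan whose average cost is at most
$$C\tau^2\big(\log^2N+m\,e^{-\Delta^2/8\tau^2}\big). \tag{6}$$
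The price is at least the ratio of (5) to (6).

Both plans use the clusters $(W,\{0\})$ and $(W,\{\Delta\})$, where $W\supset X$. All spots are clustered, and all neighborhoods avoid the spots. It thus suffices that, on average, $O(m)$ pixels are clustered and $\sum1/|E_x|=O(\log^2N)$. Write $d_i(x)=\min(x_i,n+1-x_i)$.

### 4.1 Spots scattered over the image

Let $\mathcal B$ consist of the pixels in the interior of $\Omega$. Pixels on the frame use segments along the frame and contribute $O(\log N)$.

For an interior pixel $x$ that is not a spot, consider the integer vectors $w\in[1,d_1-1]\times[1,d_2-1]$ with coprime coordinates. Their number $q$ is at least $(d_1-1)(d_2-1)/3$, because $\sum_{j\ge2}j^{-2}<2/3$. Let $E_x$ be the union of $\{x\}$ and those segments $[x-w,x+w]$ that contain no spot. Each segment contains just two pixels besides $x$. So the segments are retained independently, each with probability at least $1/4$, and $\mathbb E(1/|E_x|)\le4/(q+1)$. Summation gives (6).

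Now take
$$\rho=\frac1{4\tau^2},\qquad N'=\frac N{\log^2N},\qquad \Delta^2=\frac{2\log N'}{1-\rho},\qquad d=\rho\Delta.$$
Then $\eta e^{-\Delta^2/8\tau^2}=1/(2N')$ and $\eta e^{-d^2/2}=(N')^{\rho}/(2N')$. Also $\Delta^2\asymp u\tau^2$ and $d\le C\sqrt u$. The ratio of (5) to (6) is at least
$$c\sqrt u\,(N')^\rho=c\sqrt u\,e^{u/4}(\log N)^{-u/(2\log N)}.$$
The function $\log(es)/s$ decreases for $s\ge1$, so $(\log N)^{u/\log N}\le eu$. This proves the first bound of Theorem 2.

### 4.2 Spots along a strip

Let $\mathcal B$ be the $h=\lfloor\eta^{-1/2}\rfloor$ middle rows. Our parameters will satisfy $h\le n/4$. An axis-parallel ellipse centered at a pixel, with integer half-axes $a,b\ge0$, contains at least $(a+1)(b+1)/4$ pixels. The two rectangles outside the strip therefore contribute $O(\log^2N)$.

A pixel $x\in\mathcal B$ that is not a spot falls into one of three cases.

1. *Its column has no spot.* Let $r$ be the smaller of $d_1(x)$ and the distance to the nearest column with a spot. An upright ellipse gives $|E_x|\ge crn$. The expectation of $1/r$ on this event is at most $1/d_1(x)+C\eta h\log n$. Since $\eta h^2\le1$, these pixels contribute $O(\log N)$.
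2. *Its column has a spot, but its diagonal of slope one has none.* This has probability at most $\eta h$. A diagonal segment gives $|E_x|\ge c\,d_1(x)$. The contribution is $O(\eta h^2\log N)=O(\log N)$.
3. *Both have a spot.* We cluster $x$. The expected number of such pixels is at most $nh(\eta h)^2\le m$.

Thus (6) holds with ellipses.

Take $\Delta^2=\log N$ and $d=0$. Then $m\asymp\sqrt n$, the second term of (6) dominates, and the ratio is at least $ce^{u/8}$.

Finally, let $\tau=1$ and $\mu=1/\sqrt5$. Take $\Delta^2=8\mu\log n$ and $d\Delta=(6\mu-2)\log n$. Then $\eta=\frac12n^{2\mu-2}$ and $m\asymp n^\mu$, so (6) is $O(\log^2N)$. The bound (5) is at least
$$c\,n^{\mu-(3\mu-1)^2/(4\mu)}=c\,n^{(3-\sqrt5)/2}.$$
This completes the proof of Theorem 2. ∎

## 5 Concluding Remarks

Clustering and smoothing in separate zones can be matched from data up to logarithms, for every image. The ideal pixelwise choice between them can be matched only at a price $N^{1/4}$, up to logarithms, or against a noisier ideal. Theorems 1 and 2 give the whole trade-off.

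Several questions remain. For ellipses alone, we place the exponent between $(3-\sqrt5)/4\approx0.191$ and $1/4$, but do not determine it. Our ideal method fits local constants and pools the variance of each cluster over a dyadic window. Local polynomials, and a separately charged window for each pixel, are not covered. The splitting step uses Gaussian noise of known variance. Finally, the algorithm of Section 2.5 has high polynomial degree, and we have not tested it numerically.

## Appendix

We use the following notation. A *network* is a finite nonempty set $V\subset\mathbb R^2$ with tolerances $t_x\ge0$. Points with $t_x=0$ are *sources*. Every other point $x$ has a set of *parents* $\Pi(x)\subset V$ such that
$$x\in\operatorname{conv}\Pi(x),\qquad t_y\le t_x/2\quad\text{for } y\in\Pi(x).$$
The *star* of $x$ is $L_x=\bigcup_{y\in\Pi(x)}[x,y]$, and $L_x=\{x\}$ for a source. The *ancestors* of $x$ are $x$, its parents, their parents, and so on. Let $G(x)$ be the union of their stars. Let $\mathcal G$ be the plane graph formed by all stars, with vertices at $V$ and at all crossings.

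A triangulation is *admissible* if it triangulates a triangle containing $\Omega\cup V$, no point of $X\cup V$ lies on an edge, and no vertex has an integer abscissa.

**Lemma 1.** Suppose that a network has $k$ sources. Take a spanning forest of $\mathcal G$ with exactly one source in each tree, and let $r(p)$ be the source in the tree of the vertex $p$. Then there are an admissible triangulation with at most $31k$ triangles, and a source $r_T$ for each triangle $T$, with the following property. For every $x\in V\cap T$, some vertex $p\in G(x)$ has $r(p)=r_T$.

*Proof.* We draw boundaries between the trees and pull them taut. For taut paths, and the fact that they do not cross, see Hershberger and Snoeyink (1994) and Efrat et al. (2002). The point here is that only the sources and $O(k)$ junctions can bend them.

*Step 1: boundaries.* Extend $\mathcal G$ to a triangulation $\mathcal T_0$ of a large triangle $\Lambda$, adding only the three corners as vertices. Give each vertex $p$ of $\mathcal G$ the color $r(p)$, and give the corners one extra color. Each of the $k+1$ color classes is connected.

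In the barycentric subdivision, color each small triangle by its original vertex. Let $D_i$ be the closed region of color $i$. The interface between the regions has degree three at the centroids of three-colored triangles, and degree two elsewhere.

Suppose that there are $J$ such centroids. Join each to its three vertices, and contract a spanning tree of each color class. This gives a simple planar bipartite graph with $3J$ edges and $J+k+1$ vertices, so $J\le2k$. The components of the interface with no point of degree three are disjoint Jordan curves. Each region of their complement contains a whole color class, so there are at most $k$ of them. Mark one centroid on each. The marked centroids and those of degree three are the *nodes*. There are at most $3k$ nodes.

Around each node remove an open triangular *hole*, namely the medial triangle shrunk by one half about the node. Inside the hole, the interface consists of straight *stubs* from the node to corners of the hole. The rest of the interface consists of disjoint simple *arcs* between such corners. Each arc separates two fixed colors.

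Let $Q$ be a small open triangle containing the origin, and put $O_x=L_x+Q$. For a source $x$, we also call $O_x$ a hole. Take $Q$ so small that:

- the holes have disjoint closures in the interior of $\Lambda$;
- $O_x$ misses the closed node holes and every arc that $L_x$ misses;
- $x+Q$ lies in the interior of $D_{r(x)}$ for each $x\in V$.

Let $M$ be $\Lambda$ with all holes removed.

*Step 2: tightening.* For an arc $\gamma$, let $V_\gamma=\{x\in V:G(x)\cap\gamma=\emptyset\}$. This set contains all sources and is closed under taking parents. The compact polyhedron
$$M_\gamma=M\setminus\bigcup_{x\in V_\gamma}O_x$$
contains $\gamma$. By the Arzelà–Ascoli theorem, there is a shortest path $\gamma^*$ homotopic to $\gamma$ in $M_\gamma$ with fixed endpoints. It is polygonal, because $M_\gamma$ is a cone near each of its points.

We claim that $\gamma^*$ bends only at corners of holes and is locally shortest in $M$. Consider a bend at $w$. The set $\Lambda\setminus M_\gamma$ is a finite union of open convex polygons, namely holes and sets $[x,y]+Q$. Choose a small disc $B$ about $w$ in which each polygon is empty or a cone with apex $w$. Let $\Sigma\subset B$ be the open sector, of angle less than $\pi$, between the two segments at the bend.

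The polygons miss both sides of $\Sigma$. Hence any polygon that meets $\Sigma$ has its whole intersection with $B$ inside $\Sigma$, and has $w$ as a corner. Some polygon meets $\Sigma$, since otherwise $\gamma^*$ could be shortened.

Suppose that no hole meets $\Sigma$. Among the $x\in V_\gamma$ for which $O_x$ meets $\Sigma$, choose one with the smallest $t_x$. Then $w$ is a corner of $[x,y]+Q$ for some parent $y$, with $([x,y]+Q)\cap B\subset\Sigma$. So $w$ is a corner of $y+Q$ or of $x+Q$.

- In the first case $O_y$ meets $\Sigma$, which contradicts the choice of $x$.
- In the second case $[x,y']+Q$ meets $\Sigma$ for every parent $y'$. Its closure contains the segment from $w$ to $w+y'-x$. Thus all the nonzero vectors $y'-x$ lie in a closed cone of angle less than $\pi$. This contradicts $x\in\operatorname{conv}\Pi(x)$.

Hence a hole with corner $w$ meets $\Sigma$. The angle of the bend measured inside $M$ then exceeds $\pi$, which proves the claim.

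*Step 3: no crossings.* The surface $M$ is locally a flat disc or sector. By the Cartan–Hadamard theorem, its universal cover is CAT(0). In such a space, a locally shortest path is the unique shortest path between any two of its points (Bridson and Haefliger, 1999, II.4.1 and II.1.4). So the lifts of the paths $\gamma^*$ are simple, and any two meet in a connected set.

Suppose that two segments of these paths cross transversally at a point that is not a corner of a hole. This point is interior to $M$. Two distinct lifts then cross once and meet nowhere else. They are homotopic, with endpoints fixed on the boundary, to two disjoint lifts of the original arcs. Attach an exterior collar and prolong the four ends disjointly across it. Homotopy invariance of the intersection number modulo two now gives a contradiction.

The paths $\gamma^*$ and the stubs therefore form a plane straight-line graph whose vertices are nodes and corners of holes. With the corners of $\Lambda$, there are at most $15k+3$ vertices. Extend this graph to a triangulation $\mathcal T$ of $\Lambda$. It has at most $2(15k+3)-5\le31k$ triangles.

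*Step 4: colors.* In the oriented boundary of $D_i$, replace each arc $\gamma$ by $\gamma^*$. Let $\omega_i$ be the winding number of the resulting cycle. It is constant on each open triangle of $\mathcal T$. Arcs and stubs cancel in the sum over $i$, so $\sum_i\omega_i=1$ on each triangle. For each $T$, choose a color $r_T$ with $\omega_{r_T}\ne0$ on $T$.

Let $x\in V$ lie in the closure of $T$, and suppose that $G(x)$ has no vertex of color $i$. Since $G(x)$ is a subgraph of $\mathcal T_0$, it misses $D_i$. Thus $x\in V_\gamma$ for every arc $\gamma$ bounding $D_i$, and the corresponding homotopies avoid $x+Q$. On $x+Q$, the function $\omega_i$ therefore equals the indicator of $D_i$, which is zero. As $x+Q$ meets the interior of $T$, we get $i\ne r_T$.

So $G(x)$ has a vertex of color $r_T$, and this color is a source. Give any source to the triangles whose closures miss $V$. A small generic translation of $\mathcal T$ makes it admissible and preserves the conclusion. ∎

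**Lemma 2.** Suppose that a network with $k$ sources carries values $a:V\to\mathbb R$ such that
$$|a(x)-a(x')|\le t_x+t_{x'}\quad\text{whenever } L_x\cap L_{x'}\ne\emptyset. \tag{7}$$
Then there is a function $g$, constant on each triangle of an admissible triangulation with at most $31k$ triangles, such that $|g(x)-a(x)|\le46\,t_x$ on $V$. Each value of $g$ is the value of a source.

*Proof.* Say that $x$ has level $j$ if $2^{j-1}<t_x\le2^j$. Its parents are sources or have lower level. Split level $j$ into three groups according to $\lfloor a(x)/2^j\rfloor$ modulo 3. By (7), intersecting stars in one group have the same value of this integer. So $a$ varies by at most $2^j$ over the stars in any connected component of the union of a group.

Start with the sources as isolated roots, and process the groups in increasing order of level. Each component contains a parent, which is already in the forest. Attach its new vertices to the forest by edges of that component.

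We maintain a bound $e$, initially zero, with this property: every vertex $p$ of the forest lies on a processed star $L_x$ with $|a(x)-a(r(p))|\le e$. A new vertex is attached through its component to an old vertex. Moving within the component changes $a$ by at most $2^j$. Switching stars at the old vertex changes it by at most $2^{j+1}$. So each group increases $e$ by at most $3\cdot2^j$, and $e\le18\cdot2^j$ after level $j$.

Let $x$ have level $j$, and let $p$ be a vertex on the star of an ancestor $y$. Summing (7) along the chain of parents gives $|a(x)-a(y)|\le3t_x$. One more use of (7), at $p$, gives
$$|a(x)-a(r(p))|\le(3+2+18)2^j\le46\,t_x.$$
For a source $x$ we have $G(x)=\{x\}$ and $r(x)=x$. Apply Lemma 1 and set $g=a(r_T)$ on $T$. ∎

Networks with few sources will come from random sampling, in the spirit of Clarkson and Shor (1989). The next lemma uses the sign argument of Wendel (1962).

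**Lemma 3.** Give the pixels independent uniform labels $U_y\in(0,1)$, and let $E$ be a neighborhood of $x$. Let $T_x$ be the least $s$ such that $x$ lies in the convex hull of
$$\{y\in E\cap X:\ y\ne x,\ U_y\le s\},$$
with $T_x=1$ if there is no such $s$. Then $\mathbb ET_x\le9/|E|$.

*Proof.* The pixels of $E$ other than $x$ form $q$ opposite pairs, with $|E|=2q+1$. Keep the member of each pair with the smaller label. Let these labels be $m_1<\dots<m_q$, and put $m_{q+1}=1$. At most $2i-2$ of the $2q$ labels are below $m_i$, so $\mathbb Em_i\le(2i-1)/|E|$.

Let $\nu$ be the least $i$ for which the first $i$ kept pixels have $x$ in their hull, or $q+1$ if there is none. By exchangeability, $\nu$ is independent of $(m_i)$. Given the order of the pairs, the kept members are chosen by fair coins. At most $2i$ of the $2^i$ choices put $i$ of them in an open half-plane bounded by a line through $x$. Hence $\mathbb E\nu\le1+\sum_{i\ge1}2i\,2^{-i}=5$, and $\mathbb ET_x\le\mathbb Em_\nu\le9/|E|$. ∎

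The next two lemmas are standard. They follow Birgé and Massart (2001) and Preparata (1981), respectively.

**Lemma 4.** Condition on $z'$, and fix a nonempty layer. Let $g$ be constant on the parts of a competing partition with $m$ parts. Then, with norms restricted to the layer,
$$\mathbb E\|\hat f-f\|^2\le3\|g-f\|^2+2Pm.$$

*Proof.* Let $\varepsilon''=z''-f$ and $s^2=\sigma^2(1+u)$. Let $H_\pi$ be the projection onto the span of $g$ and the indicators of the parts of $\pi$. The minimizer $\hat\pi$ satisfies
$$\|\hat f-f\|^2+P|\hat\pi|\le\|g-f\|^2+Pm+2\langle\varepsilon'',\hat f-g\rangle.$$
The last term is at most $4\|H_{\hat\pi}\varepsilon''\|^2+\frac12\|\hat f-f\|^2+\frac12\|g-f\|^2$. For $Z=\max_\pi(4\|H_\pi\varepsilon''\|^2-P|\pi|)$,
$$\mathbb Ee^{Z/16s^2}\le\sum_{j\ge1}N^{6j}\,2^{(j+1)/2}\,N^{-8j}\le1.$$
So $\mathbb EZ\le0$, and the claim follows. ∎

**Lemma 5.** The partition of a layer by an admissible triangulation with $m$ triangles is refined by a partition of the kind in Section 2.5 with $O(m\log N)$ parts.

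*Proof.* Halve the range of columns repeatedly, and associate with each block of columns the closed vertical strip that it spans. Starting from the full strip, cut the current piece along every edge that crosses it from side to side. A resulting piece with no vertex is final, and no edge passes through it. Restrict every other piece to the two half-strips and continue. The process stops, since a one-column strip contains no vertex.

An edge is used only in strips that it spans and whose parent it does not span. There are at most two of these at each depth. Each vertex causes at most one halving at each depth. The total number of cuts is thus $O(m\log N)$. ∎

**Proof of Theorem 1.** Fix a plan of finite cost $\mathcal R\ge\tau^2$. We build one network for each layer and apply Lemmas 2 and 4.

*Step 1: the threshold.* Put
$$\rho=\frac{v^2}{4\tau^2}\le\frac12,\qquad K=N^\rho=e^{(u+1)/4},\qquad \lambda^2=2v^2\log\frac NK=2(1-\rho)(u+1)\tau^2.$$
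Then $\max(v,\delta)\le\lambda\le2\tau\sqrt u$. For a gap $\Delta$, let $d=(\Delta-\lambda-5\delta)_+$. Convexity gives $\Delta^2\le(\lambda+5\delta)^2/(1-\rho)+d^2/\rho$. Also $(\lambda+5\delta)^2\le\lambda^2+45\tau^2$. Dividing by $8\tau^2$, we obtain
$$e^{-d^2/2v^2}\le e^{12}K\,e^{-\Delta^2/8\tau^2}. \tag{8}$$

*Step 2: sources and parents.* Take labels as in Lemma 3. Using the neighborhood or cluster that the plan assigns to $x$, define
$$\theta_x=\begin{cases}\max\{K/N,\ b(x,E_x)^2/\delta^2,\ T_x\}, & x\text{ smoothed},\\[2pt] \max\{K/N,\ |I|^2/\delta^2,\ e^{-d^2/2v^2}\}, & x\text{ clustered}.\end{cases}$$
Let $S=\{x:U_x\le4\theta_x\}$ and $\Theta=\sum_x\theta_x$. Since $U_x$ is independent of $\theta_x$, we have $\mathbb E|S|\le4\,\mathbb E\Theta$. By Lemma 3, (8) and $u\le4K$, we can fix the labels so that
$$|S|+\Theta+|\mathcal C|\le CK\mathcal R/\tau^2. \tag{9}$$

The pixels of $S$ are sources. For $x\notin S$, put $t_x=\delta\sqrt{\theta_x}<\delta/2$.

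If $x\notin S$ is smoothed, its parents are the pixels $y\in E_x\setminus\{x\}$ with $U_y\le T_x$. Their hull contains $x$. A parent $y\notin S$ has $4\theta_y<U_y\le\theta_x$, so $t_y\le t_x/2$. Moreover $L_x\subset E_x$, so $|f-f(x)|\le t_x$ on $L_x$. We call $L_x$ a *smoothing star*.

For each cluster $(W,I)\in\mathcal C$, choose four *anchors* in $W$ whose hull contains all pixels of $W$. Choose them so that no anchor is collinear with two other points among the pixels and anchors. Anchors are sources. If $x\notin S$ is clustered, its parents are the anchors of its cluster. Then $L_x\subset W$ and $|I|\le t_x$. We call $L_x$ a *clustering star*.

Let $a=f$ at the pixels, and $a=\min I$ at the anchors of $(W,I)$. Condition (7) can fail for the whole network, because a clustering star passes over other clusters. We restore it layer by layer.

*Step 3: the network of a layer.* Put $s_x=\lambda$ for $x\in S$, and
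$$s_x=v\sqrt{2\log(1/\theta_x)}\le\lambda\quad\text{for } x\notin S.$$
Call a pixel $x$ a *seed* for $\ell\in\delta\mathbb Z$ if $|f(x)-\ell|\le s_x+\delta$. Let $V_\ell$ consist of all ancestors of these seeds. It is empty or a network, and it does not depend on the data.

Along a chain of parents, the tolerances sum to at most $\delta$. Also, $s_x$ does not decrease along the pixels of the chain. Therefore
$$|f(y)-\ell|\le s_y+2\delta,\qquad |f(p)-\ell|\le\lambda+2\delta. \tag{10}$$
Here $y$ is any pixel of $V_\ell$, and $p$ is any pixel of $V_\ell$ or any point on one of its smoothing stars.

Let $y\in V_\ell\setminus S$ be a pixel that uses the cluster $(W,I)$. Since $e^{-d^2/2v^2}\le\theta_y<1$, we have $s_y\le\Delta-\lambda-5\delta$. Thus (10) gives $|f(p)-f(y)|<\Delta$. By the definition of the gap,
$$f(p)\in I\quad\text{for every such point } p \text{ that lies in } W. \tag{11}$$

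We can now verify (7) in $V_\ell$. Count the star of a pixel of $S$ as a smoothing star.

- If two smoothing stars meet at $p$, compare both values with $f(p)$.
- If a smoothing star $L_x$ meets a clustering star $L_y$ at $p$, then (11) gives $|f(x)-f(y)|\le t_x+|I|\le t_x+t_y$.
- If clustering stars $L_y$ and $L_{y'}$ meet, their windows are nested, say $W'\subset W$. Then (11) with $p=y'$ gives $|f(y)-f(y')|\le|I|\le t_y$.
- Apart from its own star, an anchor lies only on stars of pixels $y$ that use its cluster. The two values differ by at most $|I|\le t_y$.

Let $g_\ell$ be the function given by Lemma 2, and put $g_\ell\equiv\ell$ if $V_\ell$ is empty. By (10), every source in $V_\ell$ has its value within $\lambda+3\delta$ of $\ell$. As $\lambda/\delta\le2u$, each source belongs to at most $11u$ of the networks. The nonempty networks thus have at most $Cu(|S|+|\mathcal C|)$ triangles in total.

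*Step 4: the risk.* Let $\varepsilon'=z'-f$, and define $g(x)=g_\ell(x)$ for $x\in X_\ell$. If $|\varepsilon'(x)|\le s_x$, then $x$ is a seed for its own layer, and $|g(x)-f(x)|\le46\,\delta\sqrt{\theta_x}$. In every case,
$$|g(x)-f(x)|\le5\lambda+|\varepsilon'(x)|.$$
The Gaussian tail bounds give
$$\mathbb P(|\varepsilon'(x)|>s_x)\le\theta_x,\qquad \mathbb E\big[\varepsilon'(x)^2;\ |\varepsilon'(x)|>s_x\big]\le(s_x^2+2v^2)\,\theta_x .$$
Hence $\mathbb E\|g-f\|^2\le C\lambda^2\Theta$.

A nonempty layer with an empty network needs one cell. It contains a pixel with $|\varepsilon'(x)|>s_x$, so the expected number of such layers is at most $\Theta$. Sum Lemma 4 over the layers, and use $P\le256u^2\tau^2$ and (9):
$$\mathbb E\|\hat f-f\|^2\le C\lambda^2\Theta+CP\big(u|S|+u|\mathcal C|+\Theta\big)\le Cu^3K\mathcal R. \tag{12}$$
Taking the infimum over plans proves the theorem. ∎

**Proof of Theorem 3.** Now $\tau=\sigma$, $u=\log N$, and the plan is separated. Repeat the preceding proof with
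$$K=1,\qquad \lambda^2=2v^2\log N,\qquad d=(\Delta/2-3\delta)_+ .$$
The bounds $\max(v,\delta)\le\lambda\le2\sigma\sqrt u$ still hold. If $d\ge\lambda$, then $e^{-d^2/2v^2}\le1/N$. Otherwise
$$\frac{\Delta^2}{8\sigma^2}\le\frac{(d+3\delta)^2}{2\sigma^2}\le\Big(1+\frac1u\Big)\frac{d^2}{2v^2}+\frac{21}2\le\frac{d^2}{2v^2}+12 .$$
So (9) holds with right-hand side $Cu\mathcal R/\sigma^2$.

The only other change is in the verification of (7), where (11) is no longer available. A neighborhood meets no window, and a clustering star contains no pixel except its center. Thus no smoothing star meets a clustering star.

Suppose that clustering stars $L_y$ and $L_{y'}$ of $V_\ell$ meet. Their windows coincide. Let their gaps be $\Delta\ge\Delta'$. Since $s_y\le\Delta/2-3\delta$ and $s_{y'}\le\Delta'/2-3\delta$, (10) gives $|f(y)-f(y')|<\Delta$. Hence $f(y')$ lies in the interval $I$ of $y$, and $|f(y)-f(y')|\le|I|\le t_y$.

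So (7) holds, and the first inequality of (12) gives $\mathbb E\|\hat f-f\|^2\le Cu^4\mathcal R$. Taking the infimum over separated plans proves the theorem. ∎
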